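# On a Short Proof of the Nonapproximability of Minimizing Nonzero Variables or Unsatisfied Relations in Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two problems on linear systems with integer coefficients and real variables. MIN RVLS asks for a solution of a feasible system with the fewest nonzero variables, and MIN ULR for a vector violating the fewest relations. For each of the operators $=$, $\geq$ and $>$, neither problem can be approximated within a constant unless P=NP, nor within $2^{\log^{1-\varepsilon} n}$ for any fixed $\varepsilon>0$ unless NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$, where $n$ is the number of variables. We give a short deterministic proof of these known bounds, which are due to Amaldi and Kann and to Arora, Babai, Stern and Sweedyk. The only hardness result it uses is the NP-completeness of ONE-IN-THREE SAT. The initial gap comes from a Vandermonde determinant, without the PCP theorem or any low-degree test.

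**Keywords:** Linear relations, sparse solutions, feasible subsystems, approximability, self-improvement, Vandermonde matrices.

## 1 Introduction

Let $A\mathbf{x}\,\mathcal{R}\,\mathbf{b}$ be a linear system with $\mathcal{R}\in\{=,\geq,>\}$. In MIN RVLS$^{\mathcal R}$ (Relevant Variables in Linear Systems) the system is feasible, and the number of nonzero components of a solution is to be minimized. In MIN ULR$^{\mathcal R}$ (Unsatisfied Linear Relations) the system is arbitrary, and the number of violated relations is to be minimized. These problems model feature selection for linear classifiers, perceptron training and the repair of infeasible linear programs [1].

Arora, Babai, Stern and Sweedyk [2] showed that MIN ULR$^=$ cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$. Amaldi and Kann [1, theorem 9] obtained this bound for MIN RVLS with all three operators, and recovered from it the bound for MIN ULR. Their proof amplifies a constant gap for set covering [5]. The difficulty lies in that first gap, which rests on probabilistically checkable proofs (PCPs).

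Other ways of producing a gap have been found since. Bitansky et al. [7] derive inapproximability results over finite fields from dot-product proofs. Bhattiprolu, Guruswami, Lee and Ren [6] reduce quadratic equations directly to sparse vector problems. Over a fixed finite field their reduction is short and deterministic. Over the reals it is randomized, so it needs a stronger complexity assumption, and its analysis requires a chaining argument and Littlewood–Offord estimates.

Very recently Hair and Sahai [10] proved that the sparsest nonzero vector of a subspace, over any field, is NP-hard to approximate within $n^{1-\varepsilon}$. By fixing each variable in turn to 1, one deduces the same bound for MIN RVLS$^=$ unless P=NP. This is stronger than the bound considered here. However, even their warm-up reduction needs arithmetization, tables of polynomials on lines and planes, a collision estimate and a low-degree test.

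Our aim is a proof of the theorem of Amaldi and Kann that needs none of these tools. The closest earlier construction is that of Austrin and Khot [4]. Over $\mathbb F_2$ they attach to each pair of positions of a codeword a table of indicator variables, tied by linear equations to the two symbols and to their product. Equation (3) below is a real version of their gadget. Tables constrained by linear equations also appear in [2, 10, 12]. The product check itself is the one in the Hadamard-code verifier of [3], and the use of a rank-one test in place of the PCP theorem follows [6].

Over the reals such tables are finite only if the symbols have a finite range. We therefore use a Vandermonde matrix reduced modulo a prime, a device that goes back to Erdős (see [13]) and has been applied to lattice problems in [9]. Our contribution is the observation that, with this matrix, the tables alone produce a constant gap over the reals.

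Section 2 fixes the terminology. Section 3 treats MIN RVLS$^=$ and contains the main argument. Section 4 carries the result over to inequalities and to MIN ULR, and section 5 compares the proof with the earlier ones.

## 2 Approximability and the source problem

Throughout, coefficients are integers, variables are real and logarithms are in base 2. For a feasible system of equations $S$, we write $\mathrm{opt}(S)$ for the least number of nonzero variables in a solution.

**Definition 1** One of the above problems *can be approximated within* $f(n)$ if some polynomial time algorithm returns, for every instance with $n$ variables, a solution of value at most $f(n)$ times the optimum.

**Definition 2** An instance $\phi$ of ONE-IN-THREE SAT consists of an integer $m\geq3$ and a set of three-element subsets of $\{1,\dots,m\}$, called clauses. It is *satisfiable* if some $\mathbf x\in\{0,1\}^m$ has $x_i+x_j+x_l=1$ for every clause $\{i,j,l\}$.

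Deciding whether $\phi$ is satisfiable is NP-complete [14], [8, problem LO4]. Apart from this fact and linear algebra, we use only Bertrand's postulate: for every integer $r\geq1$ there is a prime between $r$ and $2r$.

## 3 Approximability of MIN RVLS$^=$

We first need a small family of vectors with small integer entries that detects every nonzero real matrix. Let $q\geq m$ be a prime. For $1\le t\le q$, let $\mathbf a_t\in\{0,\dots,q-1\}^m$ be the column vector obtained by reducing $(1,t,t^2,\dots,t^{m-1})$ modulo $q$. From now on $\mathbf a_t$ is regarded as a real vector.

**Lemma 1** *If $D$ is a nonzero real $m\times m$ matrix, then $\mathbf a_s^{T}D\,\mathbf a_t\neq0$ for at least $(q-m)^2$ pairs $(s,t)$.*

PROOF The determinant of any $m$ of the vectors $\mathbf a_t$ is congruent modulo $q$ to a Vandermonde determinant whose nodes are distinct modulo $q$. It is therefore a nonzero integer. Hence a nonzero real vector is orthogonal to fewer than $m$ of the $\mathbf a_t$.

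Applied to a nonzero row of $D$, this gives $D\mathbf a_t\ne\mathbf 0$ for at least $q-m$ values of $t$. Applied to each such vector $D\mathbf a_t$, it gives at least $q-m$ suitable values of $s$. □

The next proposition replaces the PCP-based gap used in [1].

**Proposition 2** *From an instance $\phi$ of* ONE-IN-THREE SAT *one can compute in polynomial time a feasible system of equations $S$ and an integer $K\geq2$ such that*

- *if $\phi$ is satisfiable, then $\mathrm{opt}(S)\le K$;*
- *if $\phi$ is unsatisfiable, then $\mathrm{opt}(S)\ge 3K/2$.*

PROOF Choose a prime $q$ with $10m\le q\le20m$, and put $K=q^2+2m^2$. The variables of $S$ are the entries of a vector $\mathbf x\in\mathbb R^m$, those of a matrix $X\in\mathbb R^{m\times m}$ and, for each pair $1\le s,t\le q$, a *table* of variables $y^{st}_{uv}$ indexed by the integers $0\le u,v\le mq$. The equations are

$$x_i+x_j+x_l=1\qquad\text{for each clause }\{i,j,l\},\tag{1}$$

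$$X_{ii}=x_i\qquad\text{for }1\le i\le m,\tag{2}$$

and, for each pair $(s,t)$, the four equations

$$\sum_{u,v}y^{st}_{uv}\,(1,\;u,\;v,\;uv)=\bigl(1,\;\mathbf a_s^T\mathbf x,\;\mathbf a_t^T\mathbf x,\;\mathbf a_s^TX\mathbf a_t\bigr).\tag{3}$$

Since $u$ and $v$ are indices, these equations are linear. There are $O(m^6)$ variables and $O(m^3)$ equations, and the coefficients are at most $(mq)^2$ in absolute value.

The system is always feasible. Indeed, $x_i=X_{ii}=1/3$ satisfies (1) and (2). Then (3) can be solved because the four vectors $(1,u,v,uv)$ with $u,v\in\{0,1\}$ span $\mathbb R^4$.

Suppose that $\mathbf x\in\{0,1\}^m$ satisfies $\phi$, and take $X=\mathbf x\mathbf x^T$. The numbers $u=\mathbf a_s^T\mathbf x$ and $v=\mathbf a_t^T\mathbf x$ are integers between 0 and $mq$, and $\mathbf a_s^TX\mathbf a_t=uv$. In table $(s,t)$, set this entry $y^{st}_{uv}$ to 1 and all the others to 0. We obtain a solution with at most $m+m^2+q^2\le K$ nonzero variables.

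Now suppose that $\phi$ is unsatisfiable, and consider any solution of $S$. By (1), some $x_i$ is neither 0 nor 1. By (2), the matrix $D=X-\mathbf x\mathbf x^T$ then has the nonzero entry $D_{ii}=x_i-x_i^2$.

The entries of each table sum to 1, so no table is zero. If table $(s,t)$ has a single nonzero entry $y^{st}_{uv}$, that entry equals 1, and (3) gives

$$\mathbf a_s^TD\,\mathbf a_t=\mathbf a_s^TX\mathbf a_t-(\mathbf a_s^T\mathbf x)(\mathbf a_t^T\mathbf x)=uv-uv=0 .$$

By lemma 1, at least $(q-m)^2$ tables must therefore have two or more nonzero entries. As $m\le q/10$,

$$\mathrm{opt}(S)\ \ge\ 2(q-m)^2\ \ge\ 1.62\,q^2\ >\ 1.53\,q^2\ \ge\ 3K/2. \qquad\square$$

The gap is enlarged by self-improvement, as in [1, 2]. We use a form of the product whose optimum can be computed exactly. Let $S$ be a feasible system $A\mathbf x=\mathbf b$ with $n$ variables, and put $S_1=S$. If $S_k$ is the system $A_k\mathbf z=\mathbf b_k$, then $S_{k+1}$ is

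$$A\mathbf x=\mathbf b,\qquad A_k\mathbf z^i=x_i\,\mathbf b_k\quad(1\le i\le n),\tag{4}$$

where $\mathbf z^1,\dots,\mathbf z^n$ are disjoint vectors of new variables.

**Lemma 3** *The system $S_k$ is feasible and has $n+n^2+\dots+n^k$ variables. If $\mathrm{opt}(S)=\sigma$, then $\mathrm{opt}(S_k)=\sigma+\sigma^2+\dots+\sigma^k$.*

PROOF We use induction on $k$. The count of variables is immediate from (4). Once a solution $\mathbf x$ of $S$ is fixed, the vectors $\mathbf z^i$ can be chosen independently. If $x_i=0$, the best choice is $\mathbf z^i=\mathbf 0$. If $x_i\ne0$, the condition on $\mathbf z^i$ says precisely that $\mathbf z^i/x_i$ solves $S_k$. Thus each nonzero $x_i$ contributes exactly $1+\mathrm{opt}(S_k)$ to the best extension of $\mathbf x$, and $\mathrm{opt}(S_{k+1})=\sigma\,(1+\mathrm{opt}(S_k))$. □

If $S$ has $p$ equations, then $S_k$ has $p(1+n+\dots+n^{k-1})$ equations. Up to sign, all its nonzero coefficients and right hand sides already occur in $S$.

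**Theorem 4** MIN RVLS$^=$ *cannot be approximated within any constant unless* P=NP. *For every fixed $\varepsilon>0$, it cannot be approximated within $2^{\log^{1-\varepsilon}n}$, where $n$ is the number of variables, unless* NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$.

PROOF Apply lemma 3 to the system of proposition 2. In time $m^{O(k)}$ we obtain a system $S_k$ with $n_k=m^{O(k)}$ variables such that

- if $\phi$ is satisfiable, then $\mathrm{opt}(S_k)\le K+\dots+K^k<2K^k$;
- if $\phi$ is unsatisfiable, then $\mathrm{opt}(S_k)\ge(3K/2)^k$.

An algorithm whose ratio on $S_k$ is at most $\frac12(3/2)^k$ returns a value below $(3K/2)^k$ exactly when $\phi$ is satisfiable. It therefore decides $\phi$ in time $m^{O(k)}$. Taking $k$ constant proves the first statement.

For the second statement we may assume $\varepsilon<1$. Take $k=\lceil\log^{1/\varepsilon}m\rceil$, so that $\log m\le k^{\varepsilon}$. Then $\log n_k=O(k^{1+\varepsilon})$ and

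$$\log^{1-\varepsilon}n_k=O\bigl(k^{1-\varepsilon^2}\bigr)=o(k).$$

Hence $2^{\log^{1-\varepsilon}n_k}\le\frac12(3/2)^k$ for all sufficiently large $m$, and the remaining instances are solved by enumeration. The total running time is $m^{O(k)}=m^{\mathrm{polylog}\,m}$. □

The hard instances in [1] have the form $A\mathbf x=\mathbf 1$ with $A$ binary. Ours can be put in this form too, although nothing below depends on it.

**Observation 5** *Theorem 4 remains true for systems $A\mathbf x=\mathbf 1$ with coefficients in $\{0,1\}$.*

PROOF The right hand sides of $S_k$ are 0 or 1, and its coefficients are at most $H=(mq)^2$ in absolute value. Replace each variable $z$ by $2H$ variables $z^+_1,\dots,z^+_H,z^-_1,\dots,z^-_H$, subject to $z^+_i+z^-_j=0$ for all $i,j$. These equations force the $z_i^+$ to share one value and the $z_j^-$ to equal its negative. Write each term $cz$ as a sum of $|c|$ distinct copies with the sign of $c$.

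Finally, introduce a variable $w$ with the equation $w=1$, and turn each equation $L=0$ into $L+w=1$. The optimum becomes $2H\,\mathrm{opt}(S_k)+1$. This is less than $2H\cdot2K^k$ in the satisfiable case and more than $2H(3K/2)^k$ otherwise. The size is still $m^{O(k)}$, so the proof of theorem 4 applies. □

## 4 Approximability of the variants with inequalities and of MIN ULR

The remaining five problems are handled by standard transformations, essentially those of [1]. For strict inequalities we need the following well-known perturbation bound.

**Lemma 6** *Let $C\mathbf x=\mathbf d$ be an integer system with $n$ variables, and let the integer $H\ge1$ bound the absolute values of the entries of $C$. Put $\delta=1/\bigl((n+1)!\,H^n\bigr)$. If for some real $\mathbf x$ all components of $\mathbf d-C\mathbf x$ are less than $\delta$ in absolute value, then the system is feasible.*

PROOF Suppose it is not. Choose $r\le n$ columns that form a basis of the column space of $C$. Together with $\mathbf d$ they are linearly independent, so on some $r+1$ rows they give a nonzero integer determinant.

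Since $C\mathbf x$ is a combination of the chosen columns, replacing $\mathbf d$ by $\mathbf d-C\mathbf x$ leaves this determinant unchanged. Expanding it then shows that its absolute value is less than $(r+1)!\,H^r\delta\le1$, a contradiction. □

**Proposition 7** *Let $\Pi$ be* MIN RVLS$^{\mathcal R}$ *or* MIN ULR$^{\mathcal R}$ *with $\mathcal R\in\{=,\ge,>\}$. Any feasible system of equations $S$ can be transformed in polynomial time into an instance of $\Pi$ with the same variables and with optimum $\mathrm{opt}(S)$.*

PROOF Let $S$ have $n$ variables. Let $T$ consist of $n+1$ copies of each equation of $S$, together with the equations $x_j=0$ for $1\le j\le n$. A solution of $S$ violates one equation of $T$ for each of its nonzero components, hence at most $n$. Any other vector violates at least $n+1$. So $T$, as an instance of MIN ULR$^=$, has optimum $\mathrm{opt}(S)$.

For nonstrict inequalities, replace each equation $\mathbf c\mathbf x=d$ of $S$ or $T$ by $\mathbf c\mathbf x\ge d$ and $-\mathbf c\mathbf x\ge-d$. This changes neither the solution set of $S$ nor the number of relations of $T$ that a vector violates.

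For strict inequalities, take the $\delta$ of lemma 6 for the system $T$, and use instead the pair

$$\mathbf c\mathbf x>d-\delta,\qquad-\mathbf c\mathbf x>-d-\delta .$$

Say that $\mathbf x$ *nearly satisfies* the equation if $|\mathbf c\mathbf x-d|<\delta$. In that case both inequalities hold, and otherwise exactly one fails. An equation that is satisfied is nearly satisfied, so neither optimum increases.

Conversely, given any $\mathbf x$, lemma 6 provides a vector $\mathbf x'$ that satisfies all the equations of $T$ nearly satisfied by $\mathbf x$. Hence the optimum of MIN ULR does not decrease. Moreover, if $\mathbf x$ solves the strict version of $S$, then $\mathbf x'$ solves $S$ and vanishes wherever $\mathbf x$ does. Hence the optimum of MIN RVLS does not decrease either.

To restore integer coefficients, multiply the inequalities by the integer $1/\delta$, which has polynomially many bits. □

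We can now state the full result.

**Theorem 8** *Let $\mathcal R\in\{=,\ge,>\}$. Neither* MIN RVLS$^{\mathcal R}$ *nor* MIN ULR$^{\mathcal R}$ *can be approximated within any constant unless* P=NP. *For every fixed $\varepsilon>0$, neither can be approximated within $2^{\log^{1-\varepsilon}n}$, where $n$ is the number of variables, unless* NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$.

PROOF Apply proposition 7 to the system $S_k$ in the proof of theorem 4. The number of variables and the optimum are unchanged, and the construction still takes time $m^{O(k)}$. These are the only properties used in that proof. □

## 5 Conclusions

The nonapproximability of MIN RVLS and MIN ULR stated in theorem 8 comes down to two facts. A table with a single nonzero entry computes a product correctly, and a nonzero bilinear form is nonzero on most pairs of reduced Vandermonde vectors. Table 1 compares this route with the earlier ones.

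| | Source of the gap | Factor | Holds unless |
|---|---|---|---|
| [1, 2] | PCP-based hardness of covering problems | $2^{\log^{1-\varepsilon}n}$ | NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$ |
| [6] | kernels of random sign matrices, small ball estimates | $2^{\log^{1-\varepsilon}n}$ | NP $\subseteq$ BPTIME$(n^{\mathrm{polylog}\,n})$ |
| [10] | arithmetization, collision estimate, low-degree test | $n^{1-\varepsilon}$ | P=NP |
| Theorem 4 | Vandermonde determinant | $2^{\log^{1-\varepsilon}n}$ | NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$ |

Table 1: Proofs that yield nonapproximability bounds for MIN RVLS$^=$ over the reals.

Two questions remain. Our argument uses the fact that every table sums to 1, so it does not cover the sparsest nonzero solution of a homogeneous system, which is treated in [6, 10] and is known to be NP-hard to find exactly [11]. Can it be adapted to that problem? And can a polynomial factor, assuming only P$\ne$NP, be reached by an argument of comparable length?
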